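\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\def\Z{\mathbb{Z}}
\def\F{\mathbb{F}}
\def\Ex{\mathbb{E}}
\def\cN{\mathcal{N}}
\def\cQ{\mathcal{Q}}
\def\cR{\mathcal{R}}
\def\fg{\mathfrak{g}}
\def\bM{\boldsymbol{M}}

\begin{document}
\title{The lower central series and the sum capacity of many-user multiple access channels with states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a $K$-user multiple access channel whose output is the product of the users' symbols in a finite group $G$. Each symbol is independently stuck at a uniformly random value with probability $\beta\in(0,1)$, and each encoder knows its own stuck symbols noncausally. We prove that, as $K\to\infty$, the sum capacity is asymptotically at most
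\[
\Phi_G(\beta)=\sum_{i\ge1}(1-i\beta)^+\log|\gamma_i/\gamma_{i+1}|,
\]
where $\gamma_1\supseteq\gamma_2\supseteq\cdots$ is the lower central series of $G$. This is the exact limit if $\beta\ge\frac12$ or $\gamma_2=\gamma_3$. Otherwise, non-Abelian group codes built on algebraic curves achieve $\Phi_G(\beta+O(1/\log p))$ for every $K$, where $p$ is the least prime dividing $|\gamma_2/\gamma_3|$. For fixed $\beta$, the limiting gap is thus a vanishing fraction of $\log|G|$ as $p\to\infty$. Two users attain the single-user capacity if and only if $G$ is Abelian. For the noiseless dirty multiple access channel over any finite Abelian group, with independent uniform states and a common cost constraint, we give a single-letter formula for the limit of the sum capacity as $K\to\infty$. Over $\Z_{p^r}$, it is the group code rate of Padakandla and Pradhan.
\end{abstract}

\section{Introduction}
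\label{Sec:Intro}

Codebooks drawn independently at different terminals are not always optimal. K\"orner and Marton \cite{KM} showed this for distributed source coding. Philosof and Zamir \cite{PZ} showed it for a binary multiple access channel with states distributed at the transmitters (MAC-DSTx). On their channel, each encoder adapts to its state by choosing a codeword from a bin, as in \cite{GP}. If the bins are cosets of one linear code, the sum of two bins is no larger than a single bin, and the single-user outer bound is attained.

Padakandla and Pradhan \cite{PP} turned this idea into a coding framework for an arbitrary MAC-DSTx, first over finite fields and then over Abelian groups. Their work leaves two matters open. First, over a group such as $\Z_4$, closure under addition can force the bins to be larger than a single user needs. It is not clear whether this penalty belongs to the channel or to the codes, and with two users, codes that are only partly closed can do better \cite{HSP}. Second, they conclude that a general rate region should draw on all algebraic structures, and not only on fields and Abelian groups. Codes over a non-Abelian group are studied in \cite{SPnon}. Achievability results cannot settle either matter, and single-user outer bounds do not see the cost of closure. We are led to the following question. Given the operation by which a channel combines its inputs, how much must \textit{every} code pay for closure, and which algebraic structure pays no more?

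In this article we address this question for group operations and many users. Our main channel is the \textit{defective MAC} over a finite group $G$. Its output is $V_1V_2\cdots V_K$, and each factor is stuck at a uniformly random value with probability $\beta$. It is a multi-user form of the memory with defects \cite{KT}. States that mask the inputs in a similar way appear in \cite[Examples 1 and 4]{PP}. Let $\gamma_1=G$, $\gamma_{i+1}=[\gamma_i,G]$, and
\begin{equation}
\label{Eqn:Phi}
\Phi_G(x):=\sum_{i\ge1}(1-ix)^+\log|\gamma_i/\gamma_{i+1}|.
\end{equation}
We prove that the sum capacity $C_K$ satisfies
\begin{equation}
\label{Eqn:Main}
\Phi_G(\beta+\epsilon_G)\;\le\;C_K\;\le\;\Phi_G(\beta)+o(1)\qquad(K\to\infty)
\end{equation}
for every finite group. Here $\epsilon_G=0$ if $\gamma_2=\gamma_3$. Otherwise $\epsilon_G=O(1/\log p)$, where $p$ is the least prime dividing $|\gamma_2/\gamma_3|$, and the lower bound is useful only for large $p$. A single user loses a fraction $\beta$ of $\log|G|$. Up to the slack $\epsilon_G$, many users lose a fraction $\min\{1,i\beta\}$ of the $i$th layer of the lower central series, and everything outside the largest nilpotent quotient.

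We proceed in three stages. The first stage (section \ref{Sec:Outer}) proves the outer bound, with no assumption on the structure of the codes. The second stage (section \ref{Sec:Inner}) constructs nilpotent group codes that give the lower bound. It also shows that the outer bound is the exact limit for every group when $\beta\ge\frac12$. In section \ref{Sec:Two} we prove that every non-Abelian group causes a strict loss already with two users. The third stage (section \ref{Sec:Dirty}) treats the noiseless dirty MAC over any finite Abelian group, with independent uniform states and a common cost constraint. Abelian group codes are optimal there as $K\to\infty$. In this limit, the penalty found in \cite{PP} belongs to the channel.

Several ingredients come from earlier work. Lemma \ref{Lem:Word} iterates Ruzsa's entropy triangle inequality \cite{Ruzsa}, in the form of \cite{GMT} in which two of the variables may be dependent. Forney \cite{Forney} used commutators of codewords to bound the distance of non-Abelian group codes. Our counting argument is an analogue of the Singleton and Kneser bounds for products of linear codes \cite{Ran,MZ}. For quasirandom groups, products of distributions with limited independence are known to approach uniformity \cite{GV,DLV}. Those results have stronger hypotheses and stronger conclusions than our bound, which applies to every group. The multiplicative property of algebraic geometry codes is familiar from secret sharing \cite{CC,CRX}, and in genus zero our codes are groups of polynomial sequences in the sense of \cite{Lazard,Leibman}. The third stage uses the code ensemble of \cite{SP} and the resolution of Marton's conjecture \cite{GGMT}. Gaussian dirty channels with $K$ users are treated in \cite{PZEK,Wang}.

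To our knowledge, the bounds (\ref{Eqn:Main}) and the converse results of sections \ref{Sec:Two} and \ref{Sec:Dirty} are new. They identify a class of channels on which the passage from fields to Abelian groups in \cite{PP} has a next step, namely nilpotent groups. On that class, with many users and large $p$, no other structure improves on it by a fixed fraction of $\log|G|$.

\section{Preliminaries: Notation and entropy of words}

\subsection{Notation}
\begin{itemize}
\item Logarithms are to base $2$, $x^+:=\max\{x,0\}$ and $[n]:=\{1,\dots,n\}$. The ring of integers modulo $q$ is $\Z_q$, and the field with $q$ elements is $\F_q$.
\item Vectors in $G^n$ are multiplied coordinatewise. The restriction of $v$ to $E\subseteq[n]$ is $v_E$.
\item We write $[x,y]:=x^{-1}y^{-1}xy$. The \textit{simple commutators} of weight $r$ are defined by $[x_1]:=x_1$ and $[x_1,\dots,x_r]:=[[x_1,\dots,x_{r-1}],x_r]$. A simple commutator equals $1$ if any of its arguments does.
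\item The simple commutators of weight $r$ generate $\gamma_r$. Let $w_r\le|G|$ be the least positive integer such that every element of $\gamma_r$ is a product of $w_r$ of them.
\item We let $\ell_i:=\log|\gamma_i/\gamma_{i+1}|$ and $\gamma_\infty:=\bigcap_i\gamma_i$. The number of conjugacy classes of $G$ is $k(G)$.
\end{itemize}
We often use the fact that $H(XY)\ge\max\{H(X),H(Y)\}$ for independent random elements $X,Y$ of a group.

\subsection{Entropy of words}

\begin{definition}
Let $V$ be a random element of a finite group. A \textit{difference} of $V$ is a random element $A^{-1}B$, where each of $A$ and $B$ has the law of $V$. A \textit{word of length $m$} in $V$ is a product of $m$ differences. The joint law of the $2m$ copies of $V$ is arbitrary.
\end{definition}

The identity is a difference, and so is the inverse of a difference.

\begin{lemma}
\label{Lem:Word}
Let $L,V,R$ be independent random elements of a finite group. Every word $W$ of length $m$ in $V$ satisfies
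\[
H(W)\le 2m\,H(LVR)-m\,H(L)-(m-1)H(R).
\]
\end{lemma}
\begin{IEEEproof}
Write $W=\prod_{i=1}^mA_i^{-1}B_i$. Let $L_1,\dots,L_m$ and $R_0,\dots,R_m$ be copies of $L$ and $R$, independent of one another and of the whole family $(A_i,B_i)_i$. Then
\[
P:=R_0^{-1}WR_m=\prod_{i=1}^m(L_iA_iR_{i-1})^{-1}(L_iB_iR_i).
\]
Let $T$ be the list of the $2m$ factors on the right. Each factor has entropy $H(LVR)$, and $T$ determines $P$. The variable $\Omega:=((A_i,B_i)_i,R_0,R_m)$ also determines $P$. Given $\Omega$, the list $T$ determines $L_1,R_1,L_2,\dots,R_{m-1},L_m$ one after another. Hence
\[
2m\,H(LVR)\ge H(T)\ge H(P)+H(T|\Omega)\ge H(P)+m\,H(L)+(m-1)H(R).
\]
Finally, $H(P)\ge H(W)$ by independence.
\end{IEEEproof}

\section{MAC-DSTx over a group: Definitions and the single-user bound}

At each time, user $j\in[K]$ has a state $S_j$ and chooses an input $X_j\in G$. These determine a symbol $V_j\in G$, and the receiver observes
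\[
Y=V_1V_2\cdots V_K .
\]
States are independent across users and time. Encoder $j$ knows its own state sequence in advance, and the receiver knows no state.

\begin{definition}
In the \textit{defective MAC} with parameter $\beta\in(0,1)$, the state equals a blank symbol $*$ with probability $1-\beta$, and each $g\in G$ with probability $\beta/|G|$. We have $V_j=X_j$ if $S_j=*$, and $V_j=S_j$ otherwise. There is no cost constraint.
\end{definition}

\begin{definition}
In the \textit{dirty MAC}, $G$ is Abelian and written additively, $S_j$ is uniform on $G$, and $V_j=X_j+S_j$. All users have the same cost function $\kappa:G\to[0,\infty)$ on their inputs, and the same budget $\tau\ge\min\kappa$.
\end{definition}

\begin{definition}
A code of length $n$ consists of $K$ message sets, $K$ encoders and a decoder. The messages $\bM=(M_1,\dots,M_K)$ are uniform, mutually independent and independent of the states. Encoder $j$ maps $M_j$ and its $n$ states to $n$ inputs, and the decoder estimates $\bM$ from the $n$ outputs. A tuple $(R_1,\dots,R_K)$ is achievable if, for every $\eta>0$ and all large $n$, some code has rates at least $R_j-\eta$ and average error probability at most $\eta$. On the dirty MAC, each user's expected cost per symbol must also be at most $\tau+\eta$. The sum capacity is the supremum of $\sum_jR_j$ over achievable tuples. We denote it by $C_K$ or $C_K(G)$ for the defective MAC, and by $C_K^{\rm d}(\tau)$ for the dirty MAC.
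\end{definition}

From here on, $S_j,X_j,V_j,Y$ denote blocks of length $n$. By Fano's inequality, the sum rate of a sequence of codes with vanishing error is at most
\begin{equation}
\label{Eqn:Fano}
\log|G|-\tfrac1nH(V_1\cdots V_K|\bM)+o(1).
\end{equation}
Given $\bM$, the vectors $V_1,\dots,V_K$ are independent. On the defective MAC, each of them also has the following property.

\begin{definition}
A random vector $V$ in $G^n$ is \textit{admissible} if it can be jointly distributed with a random set $E\subseteq[n]$ such that (i) $E$ contains each index independently with probability $\beta$, and (ii) given $E$, the vector $V_E$ is uniform on $G^E$.
\end{definition}

An admissible vector has $H(V)\ge H(V_E|E)=\beta n\log|G|$. So (\ref{Eqn:Fano}) gives the single-user bound
\begin{equation}
\label{Eqn:Single}
C_K\le(1-\beta)\log|G|,
\end{equation}
which is tight for $K=1$ \cite{KT,GP}.

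\section{Stage I: An outer bound based on the lower central series}
\label{Sec:Outer}

Let $a:=\lceil1/\beta\rceil$, $w:=\max_{r\le2a}w_r$ and $m_0:=2^{2a+1}aw$.

\begin{thm}
\label{Thm:Outer}
For the defective MAC over any finite group $G$, and all integers $K\ge1$ and $N\ge2$,
\[
C_K\le\Phi_G(\beta)+\Big(\frac1N+e^{-\nu/(2m_0N)}\Big)\log|G|,\qquad\nu:=\lfloor\log(K+1)\rfloor .
\]
In particular, for fixed $G$ and $\beta$, $C_K\le\Phi_G(\beta)+O(\log\log K/\log K)$.
\end{thm}

We first describe the idea. Suppose that all encoders choose their vectors from one subgroup of $G^n$. The defects force this subgroup to contain vectors with any prescribed values on a typical set of $\beta n$ coordinates. Take $r$ such vectors that are free on a short common block and equal to $1$ on $r$ disjoint sets, each of size almost $\beta n$. Their commutator equals $1$ on all of these sets. Products of such commutators take any value in $\gamma_r$ at each coordinate of the block. So a full copy of $\gamma_r$ remains at each new coordinate until about $r\beta n$ coordinates have been fixed.

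An arbitrary code need not contain the commutators of its codewords. We can nevertheless form them from dependent copies of one user's vector, as the next lemma does. Lemma \ref{Lem:Word} then forces the entropy of the output to grow with $K$ until it is almost as large.

Put
\[
\Psi:=\log|G|-\Phi_G(\beta)=\log|\gamma_\infty|+\sum_{i\ge1}\min\{1,i\beta\}\,\ell_i .
\]

\begin{lemma}
\label{Lem:Commutator}
For every admissible $V$ and every $N\ge2$, there is a word $W$ of length $m_0N$ in $V$ with $H(W)\ge n(1-\frac1N)\Psi$.
\end{lemma}
\begin{IEEEproof}
Let $U=(U_1,\dots,U_n)$ be independent uniform labels in $[0,1)$. For $J\subseteq[0,1)$, put $\tilde J:=\{t:U_t\in J\}$.

\textit{Prescribing a difference.} Let $J$ be a finite union of intervals of total length at most $\beta$. Let $d\in G^n$ be any function of $U$ and of the random variables constructed so far. We claim that there is a difference $D$ of $V$ with $D=d$ on $\tilde J$.

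Enlarge $J$ to have length exactly $\beta$, so that $\tilde J$ has the law of $E$. Draw a fresh uniform vector $Z\in G^n$. Then $Zd$ is also uniform and independent of $U$. Draw $A$ from the law of $V$ given $E=\tilde J$ and $V_E=Z_{\tilde J}$. Draw $B$ from the law of $V$ given $E=\tilde J$ and $V_E=(Zd)_{\tilde J}$. By admissibility, each of $A$ and $B$ has the law of $V$. The difference $D=A^{-1}B$ proves the claim.

\textit{One block.} Let $\eta:=\beta/N$ and $b:=\lceil N/\beta\rceil\le aN$. For $0\le s<b$, define
\[
I_s:=[s\eta,(s+1)\eta)\cap[0,1),\qquad r(s):=\max\Big\{1,\Big\lceil\frac{s}{N-1}\Big\rceil\Big\}.
\]
Since $s<N/\beta$, we have $r(s)\le2a$. Fix $s$ and write $r=r(s)$. Split $[0,s\eta)$ into $r$ possibly empty intervals $F_1,\dots,F_r$, each of length at most $(N-1)\eta$. Each set $F_l\cup I_s$ then has length at most $\beta$.

Draw a fresh uniform vector $Q_s\in\gamma_r^n$. By a fixed rule applied in each coordinate, write
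\[
Q_s=\prod_{u=1}^{w}[x_{u,1},\dots,x_{u,r}],\qquad x_{u,l}\in G^n .
\]
By the claim, there are differences $D_{u,l}$ equal to $1$ on $\tilde F_l$ and to $x_{u,l}$ on $\tilde I_s$. Put
\[
W_s:=\prod_{u=1}^{w}[D_{u,1},\dots,D_{u,r}].
\]
Then $W_s=Q_s$ on $\tilde I_s$. At a coordinate with $U_t<s\eta$, each of these commutators has an argument equal to $1$. Hence $W_s=1$ on $\tilde I_0\cup\dots\cup\tilde I_{s-1}$.

\textit{All blocks.} Let $W:=W_0W_1\cdots W_{b-1}$. A simple commutator of weight $r$ is a product of $3\cdot2^{r-1}-2$ of its arguments and their inverses. So $W$ is a word of length at most $bw2^{2a+1}\le m_0N$, and we pad it with trivial differences.

On $\tilde I_0\cup\dots\cup\tilde I_{s-1}$ we have $W=W_0\cdots W_{s-1}$. On $\tilde I_s$ we have $W=W_0\cdots W_{s-1}Q_s$, and $Q_s$ is independent of $(U,W_0,\dots,W_{s-1})$. The chain rule gives
\[
H(W)\ge H(W|U)\ge\sum_sH(W_{\tilde I_s}|U,W_0,\dots,W_{s-1})=n\sum_s|I_s|\log|\gamma_{r(s)}|,
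\]
where $|I_s|$ is the length of $I_s$. Substitute $\log|\gamma_r|=\log|\gamma_\infty|+\sum_{i\ge r}\ell_i$. We have $r(s)\le i$ exactly when $s\le i(N-1)$. The coefficient of $\ell_i$ in the last sum is therefore
\[
\min\{1,(i(N-1)+1)\eta\}\ge(1-\tfrac1N)\min\{1,i\beta\},
\]
and the coefficient of $\log|\gamma_\infty|$ is $1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of theorem \ref{Thm:Outer}]
Fix $n$. Let $h(K)$ be the infimum of $\frac1nH(V_1\cdots V_K)$ over independent admissible vectors, with $h(0)=0$. This function is nondecreasing. Put $m:=m_0N$ and $\Psi_N:=(1-\frac1N)\Psi$.

Given $2K+1$ independent admissible vectors, let $L$ be the product of the first $K$, let $V$ be the middle one, and let $R$ be the product of the last $K$. Both $H(L)$ and $H(R)$ are at least $nh(K)$. Lemmas \ref{Lem:Word} and \ref{Lem:Commutator} give $\Psi_N\le2m\,h(2K+1)-(2m-1)h(K)$, that is,
\[
\Psi_N-h(2K+1)\le\Big(1-\frac1{2m}\Big)\big(\Psi_N-h(K)\big).
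\]
Iterating $\nu$ times from $h(0)=0$, we obtain
\[
h(K)\ge h(2^\nu-1)\ge\Psi\Big(1-\frac1N-e^{-\nu/(2m)}\Big).
\]
This holds for every $n$. The bound follows from (\ref{Eqn:Fano}) and $\Psi\le\log|G|$. For the last assertion, take $N=\lfloor\nu/(2m_0\ln\nu)\rfloor$ when $K$ is large.
\end{IEEEproof}

\section{Stage II: An achievable rate using nilpotent group codes}
\label{Sec:Inner}

\subsection{Achievability}

Let $A(q)$ be Ihara's constant. It is the limit superior, as $g\to\infty$, of the largest number of rational points on a curve of genus $g$ over $\F_q$, divided by $g$. We use three known facts \cite[Chapter 5]{NX}:
\begin{itemize}
\item $A(q)\ge c\log q$ for an absolute constant $c>0$ (Serre);
\item $A(q)\le\sqrt q-1$ (Drinfeld and Vl\u{a}du\c{t});
\item $A(q)=\sqrt q-1$ if $q$ is a square (Ihara; Tsfasman, Vl\u{a}du\c{t} and Zink).
\end{itemize}
Let $\epsilon_G$ be the maximum of $2/A(p)$ over the primes $p$ dividing $|\gamma_2/\gamma_3|$, with $\epsilon_G:=0$ if $\gamma_2=\gamma_3$.

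\begin{thm}
\label{Thm:Inner}
For the defective MAC over any finite group $G$, and every $K\ge1$,
\[
C_K\ge\max\{(1-\beta)\ell_1,\ \Phi_G(\beta+\epsilon_G)\}.
\]
\end{thm}

As in \cite{PZ,PP}, the bins will be cosets of a common subgroup. A commutator multiplies the codes used in layers $i$ and $j$ coordinatewise and places the result in layer $i+j$. We therefore need a chain of codes that is closed under products and whose dimensions grow only linearly. We begin with three reductions.

\begin{lemma}
\label{Lem:Reduce}
(i) If $G'$ is a quotient of $G$, then $C_K(G)\ge C_K(G')$. (ii) $C_K(G\times G')\ge C_K(G)+C_K(G')$. (iii) Let $\Lambda$ be a subgroup of $G^n$ that projects onto $G^E$ with probability at least $1-\delta$ over the defect set $E$. Then
\[
nC_K(G)\ge(1-K\delta)\log\frac{|G|^n}{|\Lambda|}-1 .
\]
\end{lemma}
\begin{IEEEproof}
For (i), map the states and the output to $G'$, and lift the inputs arbitrarily. For (ii), run a code in each component. Each component is a defective MAC, and the union bound controls the error.

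For (iii), user $1$ selects a coset $g\Lambda$ and sends a vector in it that agrees with its stuck symbols. Every other user sends a vector in $\Lambda$ that agrees with its own stuck symbols. All succeed with probability at least $1-K\delta$, and then $Y\in g\Lambda$. Repeating this over blocks gives a memoryless channel from $g\Lambda$ to $Y\Lambda$. By Fano's inequality, its mutual information under a uniform input is at least the stated quantity. An outer code achieves this rate.
\end{IEEEproof}

The next lemma collects standard facts about codes from curves. It is proved in appendix \ref{App:Curves}.

\begin{lemma}
\label{Lem:Curves}
Let $\cR$ be $\F_q$, or $\Z_{p^e}$ with $q:=p$, and let $0<\beta'<1$. For an unbounded set of lengths $n$, there are vectors $f_1,f_2,\ldots\in\cR^n$ and integers $k_1\le k_2\le\cdots$ such that the spans $\mathcal C_i:=\langle f_1,\dots,f_{k_i}\rangle$ have the following properties.
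\begin{enumerate}
\item[(a)] The coordinatewise product of a vector in $\mathcal C_i$ and a vector in $\mathcal C_j$ lies in $\mathcal C_{i+j}$.
\item[(b)] $\mathcal C_1$ projects onto $\cR^E$ whenever $|E|\le\beta'n$.
\item[(c)] $k_i\le in\big(\beta'+2/A(q)+o(1)\big)$ as $n\to\infty$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}[Proof of theorem \ref{Thm:Inner}]
\textit{Abelian $p$-groups.} Let $P$ be such a group. Take $\beta'\in(\beta,1)$ and $k=\lceil\beta'n\rceil$. In a uniformly random $k\times n$ matrix over $\F_p$, the columns indexed by $E$ are independent with probability tending to $1$. Fix matrices for which this holds over the choice of $E$ alone, and lift them to integer matrices $T$. Put $\Lambda=\{xT:x\in P^k\}$. When the columns indexed by $E$ are independent modulo $p$, they have a maximal minor prime to $p$, so $\Lambda$ projects onto $P^E$. Since $|\Lambda|\le|P|^k$, lemma \ref{Lem:Reduce}(iii) gives $C_K(P)\ge(1-\beta)\log|P|$. Parts (i) and (ii), applied to $G/\gamma_2$, now give $C_K(G)\ge(1-\beta)\ell_1$.

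\textit{General $p$-groups.} Let $P$ be any finite $p$-group and put $x:=\beta+2/A(p)$. We show that $C_K(P)\ge\Phi_P(x)$. Let $c$ be the largest integer with $cx<1$. If $c=0$, then $\Phi_P(x)=0$. Otherwise replace $P$ by $P/\gamma_{c+1}(P)$, which leaves $\Phi_P(x)$ unchanged. The nilpotency class of $P$ is now at most $c$, and $c<A(p)/2<p$.

We may therefore use the Lazard correspondence \cite{Lazard}, \cite[Chapters 9 and 10]{Khukhro}. It identifies a finite $p$-group of class less than $p$ with a Lie ring $\fg$ on the same set, the group law being the Baker--Campbell--Hausdorff formula. Lie subrings are subgroups, and $\gamma_i(P)$ is the $i$th term $\fg_i$ of the lower central series of $\fg$. The same applies to $P^n$ and $\fg^n$.

Choose $e$ with $p^e\fg=0$. Apply lemma \ref{Lem:Curves} with $\cR=\Z_{p^e}$ and $\beta'\in(\beta,1)$. For $f\in\cR^n$ and $y\in\fg$, let $fy\in\fg^n$ be the vector obtained by multiplying $y$ by each coordinate of $f$. Define $\Lambda$ as the additive span of
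\[
\{fy:\ f\in\mathcal C_i,\ y\in\fg_i,\ 1\le i\le c\}.
\]
The Lie bracket of $fy$ and $f'y'$ is $(ff')[y,y']$. Since $[\fg_i,\fg_j]\subseteq\fg_{i+j}$ and $\fg_{c+1}=0$, property (a) shows that $\Lambda$ is a Lie subring. It is thus a subgroup of $P^n$. By (b), it projects onto $P^E$ whenever $|E|\le\beta'n$, an event whose probability tends to $1$.

Put $k_0:=0$. Every element of $\Lambda$ can be written as $\sum_{u\le k_c}f_uy_u$, where $y_u\in\fg_i$ for $k_{i-1}<u\le k_i$. Hence
\[
\log|\Lambda|\le\sum_{i=1}^c(k_i-k_{i-1})\log|\fg_i|=\sum_{i=1}^ck_i\log|\fg_i/\fg_{i+1}| .
\]
Insert (c) and apply lemma \ref{Lem:Reduce}(iii). Letting $n\to\infty$ and then $\beta'\downarrow\beta$ gives $C_K(P)\ge\Phi_P(x)$.

\textit{General groups.} The nilpotent group $G/\gamma_\infty$ is the direct product of its Sylow subgroups $P$, and $\Phi_G=\sum_P\Phi_P$. Its Sylow $p$-subgroup is non-Abelian exactly when $p$ divides $|\gamma_2/\gamma_3|$. Each $\Phi_P$ is nonincreasing, so the two cases above give $C_K(P)\ge\Phi_P(\beta+\epsilon_G)$ for every $P$. Parts (i) and (ii) of lemma \ref{Lem:Reduce} complete the proof.
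\end{IEEEproof}

\subsection{Sum capacity with many users}

\begin{corollary}
\label{Cor:Capacity}
Consider the defective MAC over a finite group $G$.
\begin{enumerate}
\item If $\beta\ge\frac12$ or $\gamma_2=\gamma_3$, then $\lim_{K\to\infty}C_K=\Phi_G(\beta)=(1-\beta)\log|G/[G,G]|$.
\item In every case,
\[
\Phi_G(\beta)-\frac{\epsilon_G}{\beta}\log|G|\le\liminf_{K\to\infty}C_K\le\limsup_{K\to\infty}C_K\le\Phi_G(\beta).
\]
\item $C_K\to0$ if and only if $G=[G,G]$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
In case 1), only the first term of (\ref{Eqn:Phi}) can be nonzero, and theorems \ref{Thm:Outer} and \ref{Thm:Inner} meet. For 2), note that $\Phi_G(\beta)-\Phi_G(\beta+\epsilon)\le\sum_{i<1/\beta}i\epsilon\,\ell_i\le(\epsilon/\beta)\log|G|$. For 3), if $G=[G,G]$ then $\Phi_G=0$, and otherwise $C_K\ge(1-\beta)\ell_1>0$.
\end{IEEEproof}

\subsection{Examples}

\begin{example}
Let $G$ be the symmetric group on $r\ge3$ letters. Then $\gamma_2=\gamma_3$ is the alternating group. One user achieves $(1-\beta)\log r!$ bits, while $C_K\to1-\beta$. With many users, it is asymptotically optimal to communicate through the sign of the permutation alone.
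\end{example}

\begin{example}
\label{Ex:UT}
Let $G$ be the group of $r\times r$ upper unitriangular matrices over $\F_q$, where $q$ is a square. Layer $i$ is the $i$th superdiagonal, so $\ell_i=(r-i)\log q$ for $i<r$. Apply lemma \ref{Lem:Curves} over $\F_q$. Let $\Lambda$ consist of the $n$-tuples of matrices whose vector of $(u,v)$ entries lies in $\mathcal C_{v-u}$ for all $u<v$. By (a), this is a subgroup, in any characteristic. Properties (b) and (c), with lemma \ref{Lem:Reduce}(iii), give $C_K\ge\Phi_G(\beta+\frac2{\sqrt q-1})$. Since $\sum_{i<r}i(r-i)\le r^3/6$, every limit point of the sequence $C_K$ lies within $r^3\log q/(3(\sqrt q-1))$ bits of
\[
\sum_{i=1}^{r-1}(r-i)(1-i\beta)^+\log q .
\]
For fixed $r$, this gap tends to zero as $q\to\infty$.

For $r=3$ and $\beta=\frac14$, the value is $2\log q$. The single-user bound is $\frac94\log q$. The channel over the largest Abelian quotient of $G$ has sum capacity only $\frac32\log q$.
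\end{example}

\section{Two users: The single-user bound is tight only for Abelian groups}
\label{Sec:Two}

Theorem \ref{Thm:Outer} is informative when $K$ is large. The following bound applies to the two-user setting of \cite{PZ,PP}.

\begin{thm}
\label{Thm:Two}
For the defective MAC over any finite group $G$, and every $K\ge2$,
\[
C_K\le(1-\beta)\log|G|-\frac1{54}\min\Big\{\frac\beta2,1-\beta\Big\}\log\frac{|G|}{k(G)} .
\]
Consequently, $C_2=(1-\beta)\log|G|$ if and only if $G$ is Abelian.
\end{thm}

Lemma \ref{Lem:Word} needs a middle factor, and two users do not provide one. We create it from two conditionally independent factorizations of the output, as in the entropic Balog--Szemer\'edi--Gowers argument \cite{Tao}.

\begin{IEEEproof}
Let $L,R$ be independent admissible vectors. Let $E$ be the set attached to $L$, with $(E,L)$ independent of $R$. Put
\[
Z:=LR,\qquad\lambda:=\beta n\log|G|,\qquad\delta:=H(Z)-\lambda,\qquad\sigma:=H(L)+H(R)\ge2\lambda,
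\]
and $b:=\min\{\beta/2,1-\beta\}$. Further independent factors cannot reduce entropy. By (\ref{Eqn:Fano}), it therefore suffices to prove that $54\delta\ge bn\log(|G|/k(G))$.

\textit{The middle factor.} Draw $(L',R')$ from the law of $(L,R)$ given $Z$, conditionally independently of $(E,L,R)$. Put $T:=L^{-1}L'=R(R')^{-1}$. Then $H(L,R,L')=2\sigma-H(Z)$. By submodularity,
\[
H(L,R,L')\le H(T,L)+H(T,R)-H(T)=H(L,L')+H(R,R')-H(T)\le2\sigma-H(T).
\]
So $H(T)\le H(Z)$, and $H(L,R,L'|T)\ge2\sigma-2H(Z)$.

Let $L_0,R_0$ be fresh independent copies of $L,R$. We have
\[
L_0TR_0=(L_0R)\,Z^{-1}(L'R_0).
\]
Each of the three factors has entropy $H(Z)$. Given $(L_0,T,R_0)$, they determine $(L,R,L')$. Arguing as in lemma \ref{Lem:Word}, we get $3H(Z)\ge H(L_0TR_0)+H(L,R,L'|T)$. Thus $H(L_0TR_0)\le5H(Z)-2\sigma\le\lambda+5\delta$. By lemma \ref{Lem:Word}, every word $W$ of length $5$ in $T$ satisfies
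\begin{equation}
\label{Eqn:TwoUpper}
H(W)\le10(\lambda+5\delta)-5\sigma+H(R)\le\lambda+51\delta .
\end{equation}
Moreover, $T$ is almost uniform on $E$:
\begin{equation}
\label{Eqn:Almost}
H(T_E|E)\ge H(L_E|E,L')\ge H(L_E|E,Z)\ge\lambda-I(E,L;Z)\ge\lambda-\delta .
\end{equation}
The last step uses $I(E,L;Z)=H(Z)-H(R)$.

\textit{One commutator.} Take labels $U$ as in lemma \ref{Lem:Commutator}. Put $F_1=[0,\beta/2)$, $F_2=[\beta/2,\beta)$, $B=[\beta,\beta+b)$ and $J_0=F_1\cup F_2$. For $l=1,2$, choose $J_l\supseteq F_l\cup B$ of length $\beta$. Given $U$, draw three independent pairs $(T_l,T_l')$, $l=0,1,2$. Both members of pair $l$ have the law of $T$ given $E=\tilde J_l$. For $l=0$ they are independent. For $l=1,2$ they agree on $\tilde F_l$, and are independent given their common values there.

Let $D_l:=T_l^{-1}T_l'$. By (\ref{Eqn:Almost}) and the chain rule,
\begin{align*}
H((D_0)_{\tilde J_0}|U)&\ge\lambda-\delta,\\
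H((D_l)_{\tilde B}|U)&\ge H((T_l')_{\tilde B}|U,(T'_l)_{\tilde F_l})\ge bn\log|G|-\delta\qquad(l=1,2).
\end{align*}
For fixed $x,g\in G$, the solutions $y$ of $[x,y]=g$ form a coset of the centralizer of $x$, if there are any. So each $g$ is the commutator of at most $|G|\,k(G)$ pairs. As $D_1$ and $D_2$ are independent given $U$,
\[
H([D_1,D_2]_{\tilde B}|U)\ge2(bn\log|G|-\delta)-bn\log(|G|\,k(G))=bn\log\frac{|G|}{k(G)}-2\delta .
\]
The word $W:=D_0[D_1,D_2]$ has length $5$ and equals $D_0$ on $\tilde J_0$. Hence
\[
H(W)\ge H((D_0)_{\tilde J_0}|U)+H(W_{\tilde B}|U,D_0)\ge\lambda+bn\log\frac{|G|}{k(G)}-3\delta .
\]
Comparison with (\ref{Eqn:TwoUpper}) proves the bound.

If $G$ is non-Abelian, then $k(G)<|G|$ and the loss is strict. If $G$ is Abelian, theorem \ref{Thm:Inner} attains (\ref{Eqn:Single}).
\end{IEEEproof}

\section{Stage III: Abelian group codes for the dirty MAC with many users}
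\label{Sec:Dirty}

Let $G$ now be a finite Abelian group. Let $\cQ$ be the set of prime powers $q>1$ dividing its exponent, and put $G[q]:=\{g:qg=0\}$. For a subgroup $\cN$ of $G$, let $e_q(\cN)$ be the exponent of $(G[q]+\cN)/\cN$.

\begin{definition}
Let $\rho^*(\tau)$ be the minimum of $\sum_{q\in\cQ}\rho_q\log q$ over all $\rho_q\ge0$ and all random variables $X$ on $G$ with $\Ex\kappa(X)\le\tau$, subject to
\begin{equation}
\label{Eqn:LP}
\sum_{q\in\cQ}\rho_q\log e_q(\cN)\ge\log|G/\cN|-H(X\bmod\cN)\qquad\text{for every subgroup }\cN.
\end{equation}
Put $\Gamma(\tau):=\log|G|-\rho^*(\tau)$.
\end{definition}

Taking $\rho_q$ to be the multiplicity of $\Z_q$ in $G$ shows that $\rho^*(\tau)\le\log|G|$. By compactness, $\rho^*$ is continuous from the right.

\begin{thm}
\label{Thm:Dirty}
For the dirty MAC over a finite Abelian group $G$, with any common cost function $\kappa$ and budget $\tau\ge\min\kappa$, and every $K\ge1$,
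\[
\Gamma(\tau)\le C_K^{\rm d}(\tau)\le\Gamma(\tau)+2K^{-c}\log|G|,
\]
where $c>0$ depends only on the exponent of $G$. For $G=\Z_{p^r}$,
\begin{equation}
\label{Eqn:Cyclic}
\Gamma(\tau)=\max_{X:\,\Ex\kappa(X)\le\tau}\ \min_{1\le\theta\le r}\ \frac r\theta\,H(X\bmod p^\theta).
\end{equation}
\end{thm}

The minimum in (\ref{Eqn:Cyclic}) is the source coding group entropy $\overline H_s(V|S)$ of \cite{PP}, for the test channel $V=X+S$ with $X$ independent of $S$.

The converse uses the following result \cite[Theorem 1.3]{GGMT}. For independent $A,B$, let $d[A;B]:=H(A-B)-\frac12H(A)-\frac12H(B)$. If $A,B$ take values in a finite Abelian group of exponent $m$, there is a subgroup $\Lambda$ with $d[A;U_\Lambda]\le c_0\,d[A;B]$. Here $U_\Lambda$ is uniform on $\Lambda$, and $c_0=O(m^3)$. We may assume that $c_0\ge1$.

\begin{IEEEproof}
\textit{Achievability.} Let $X$ and $(\rho_q)$ satisfy (\ref{Eqn:LP}), and let $\delta>0$. Let $\mathcal T\subseteq G^n$ be a type class whose type tends to the law of $X$. Appendix \ref{App:Cover} provides subgroups $\Lambda$ of $G^n$ with
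\[
\log|\Lambda|\le n\sum_q(\rho_q+\delta)\log q+O(1),
\]
such that $\mathcal T$ meets all but a vanishing fraction of the cosets of $\Lambda$. User $1$ chooses $X_1\in\mathcal T$ so that $X_1+S_1$ lies in the coset indexed by its message. Every other user chooses $X_j\in\mathcal T$ with $X_j+S_j\in\Lambda$. A user who cannot do so sends any vector of $\mathcal T$. The states are uniform, so all users succeed with probability tending to $1$, and then $Y$ lies in the coset of the message. Letting $\delta\downarrow0$ proves the lower bound.

\textit{Converse.} Fix $n$ and $\tau'>\tau$. Let $h(K)$ be the infimum of $\frac1nH(V_1+\dots+V_K|\bM)$ over all choices of $K$ encoders of cost at most $\tau'$. It is nondecreasing in $K$.

Take $2K$ such encoders and condition on the messages. Let $A$ and $B$ be the sums of the first $K$ and the last $K$ vectors $V_j$, and put $d:=d[A;-B]$. Let $\Lambda$ be the subgroup given by the quoted theorem. Since $H(A+U_\Lambda)=\log|\Lambda|+H(A\bmod\Lambda)$, we have
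\[
2d[A;U_\Lambda]=\big(H(A+U_\Lambda)-H(A)\big)+H(A\bmod\Lambda).
\]
Both terms on the right are nonnegative. Also, $A$ is the sum of $V_1$ and an independent vector. It follows that
\begin{equation}
\label{Eqn:PFR}
\log|\Lambda|\le H(A)+2c_0d,\qquad H(V_1\bmod\Lambda)\le H(A\bmod\Lambda)\le2c_0d .
\end{equation}
Write $\Lambda\cong\bigoplus_{q\in\cQ}\Z_q^{k_q}$. A generator of order $q$ lies in $G[q]^n$, so its image in $(G/\cN)^n$ has order at most $e_q(\cN)$. The image of $\Lambda$ therefore has at most $\prod_qe_q(\cN)^{k_q}$ elements. Since $S_1=V_1-X_1$ is uniform,
\begin{align*}
n\log|G/\cN|&\le H(X_1\bmod\cN^n)+H(V_1\bmod\cN^n)\\
&\le H(X_1\bmod\cN^n)+\sum_qk_q\log e_q(\cN)+2c_0d .
\end{align*}

Now average over the messages, on which $\Lambda$, $k_q$ and $d$ depend. Let $X$ be the input of user $1$ at a uniformly random time. Then $\Ex\kappa(X)\le\tau'$ and $H(X_1\bmod\cN^n|\bM)\le nH(X\bmod\cN)$. Put $\xi:=2c_0\Ex d/n$. The numbers $\Ex k_q/n$ satisfy (\ref{Eqn:LP}) up to an additive error $\xi$. For each $\cN\ne G$, some $e_q(\cN)$ is at least $2$. So the numbers $\rho_q:=\Ex k_q/n+\xi$ satisfy (\ref{Eqn:LP}) exactly.

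Let $x:=\frac1nH(A+B|\bM)$. We have $\frac1nH(A|\bM)\le x$ and $\Ex d/n\le x-h(K)$. With $c_1:=2c_0(1+\sum_q\log q)$, the first inequality in (\ref{Eqn:PFR}) gives $\rho^*(\tau')\le x+c_1(x-h(K))$. Taking the infimum over the encoders yields
\[
\rho^*(\tau')-h(2K)\le\frac{c_1}{1+c_1}\big(\rho^*(\tau')-h(K)\big).
\]
Put $c:=\log(1+1/c_1)\le1$. Iterating from $\rho^*(\tau')-h(1)\le\log|G|$ gives $h(K)\ge\rho^*(\tau')-2K^{-c}\log|G|$ for every $K$. Apply (\ref{Eqn:Fano}) and let $\tau'\downarrow\tau$.

\textit{The cyclic case.} Let $G=\Z_{p^r}$, $q=p^s$ and $\cN=p^\theta G$. Then
\[
\log e_q(\cN)=(s+\theta-r)^+\log p\le\frac\theta r\log q,
\]
with equality when $s=r$. It is thus optimal to put all the weight on $q=p^r$. For a given $X$, the minimum is $\max_\theta\frac r\theta\big(\theta\log p-H(X\bmod p^\theta)\big)$, which gives (\ref{Eqn:Cyclic}).
\end{IEEEproof}

\begin{example}
Let $G=\Z_4$. Let odd inputs cost $1$ and even inputs cost $0$, and let $\tau\le\frac12$. One user achieves $1+h_b(\tau)$, where $h_b$ is the binary entropy function. By (\ref{Eqn:Cyclic}), $C^{\rm d}_K(\tau)\to2h_b(\tau)$. In the limit, no code recovers any part of the group code penalty $1-h_b(\tau)$.
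\end{example}

\section{Concluding remarks}

On the channels studied here, the entropy of a product of many codewords keeps growing until it is almost as large as that of a code closed under the channel operation. For Abelian dirty channels, this makes the group code rate the exact many-user limit. For defective channels, it produces the weights $1,2,3,\ldots$ on the layers of the lower central series, and codes from curves match these weights up to $\epsilon_G$.

Two gaps remain. If $\beta<\frac12$ and $\gamma_2\ne\gamma_3$, our bounds do not coincide for a fixed group, and for small primes the construction from curves gives nothing. We do not know whether any slack $\epsilon_G>0$ is necessary. Also, for non-Abelian groups we have not determined $C_K$ at any fixed $K\ge2$, and the convergence proved in theorem \ref{Thm:Outer} is slow.

\appendices

\section{Proof of lemma \ref{Lem:Curves}}
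\label{App:Curves}

By the definition of $A(q)$, there are smooth projective geometrically irreducible curves over $\F_q$, of genus $g\to\infty$, with distinct rational points $P_0,P_1,\dots,P_n$ and $g/n\to1/A(q)$. Put $d:=\lceil\beta'n\rceil+2g$. Let $\mathcal L_i$ be the space of functions that are regular away from $P_0$ and have a pole of order at most $id$ there. Then $\mathcal L_i\subseteq\mathcal L_{i+1}$ and $\mathcal L_i\mathcal L_j\subseteq\mathcal L_{i+j}$.

By the Riemann--Roch theorem, $k_i:=\dim\mathcal L_i=id+1-g\le id$, which gives (c). If $|E|\le\beta'n$, then $d-|E|>2g-2$. The same theorem then shows that the functions in $\mathcal L_1$ vanishing at all $P_t$, $t\in E$, form a subspace of codimension $|E|$. So evaluation maps $\mathcal L_1$ onto $\F_q^E$. For $\cR=\F_q$, choose nested bases of the spaces $\mathcal L_i$ and evaluate them at $P_1,\dots,P_n$.

For $\cR=\Z_{p^e}$, we lift the construction; see \cite{Walker,CRX} for codes of this kind. The curve lifts to a smooth projective curve over the ring $\mathcal O$ of $p$-adic integers \cite[Expos\'e III, Corollaire 7.4]{SGA}. By Hensel's lemma, the points lift to sections. These are disjoint because their reductions are distinct. Let $\hat{\mathcal L}_i$ be the $\mathcal O$-module of functions that are regular away from the lift of $P_0$ and have a pole of order at most $id$ along it. These modules are finitely generated and nested, and $\hat{\mathcal L}_i\hat{\mathcal L}_j\subseteq\hat{\mathcal L}_{i+j}$.

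Since $id>2g-2$, the first cohomology of the corresponding line bundle vanishes on the special fibre. Cohomology and base change \cite[Theorem III.12.11]{Hartshorne} gives $\hat{\mathcal L}_i/p\hat{\mathcal L}_i=\mathcal L_i$, compatibly with the inclusions. Lift nested bases of the $\mathcal L_i$ to the $\hat{\mathcal L}_i$. By Nakayama's lemma, the first $k_i$ lifts generate $\hat{\mathcal L}_i$, and evaluation maps $\hat{\mathcal L}_1$ onto $\mathcal O^E$ when $|E|\le\beta'n$. Evaluating the lifts at the $n$ other sections and reducing modulo $p^e$ gives the vectors $f_u$.

\section{A covering bound for Abelian group codes}
\label{App:Cover}

We use the ensemble of \cite{SP}. For each $q\in\cQ$, draw $k_q:=\lceil(\rho_q+\delta)n\rceil$ uniform vectors from $G[q]^n$, all independently. Let $\Lambda$ be the subgroup they generate. Then $|\Lambda|\le\prod_qq^{k_q}$.

Let $X'$ be uniform on $\mathcal T$. For a character $\chi$ of $G^n$, put $\phi(\chi):=\Ex\chi(X')$. By Parseval's identity, the chi-squared divergence of $X'\bmod\Lambda$ from the uniform law is
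\[
\Delta(\Lambda):=\sum_{\chi\ne1,\ \chi|_\Lambda=1}|\phi(\chi)|^2 .
\]
The fraction of cosets missed by $\mathcal T$ is at most $\Delta(\Lambda)$. It suffices to show that $\Ex\Delta(\Lambda)\to0$.

Let $\chi=(\chi_1,\dots,\chi_n)\ne1$, and put $\cN:=\bigcap_t\ker\chi_t\ne G$. The $\chi_t$ generate the dual of $G/\cN$, so their restrictions generate the dual of $(G[q]+\cN)/\cN$. Hence $\chi$ maps $G[q]^n$ onto a cyclic group of order $e_q(\cN)$. Some $e_q(\cN)$ is at least $2$, and (\ref{Eqn:LP}) gives
\[
\Pr(\chi|_\Lambda=1)=\prod_qe_q(\cN)^{-k_q}\le2^{-\delta n}\,|G/\cN|^{-n}\,2^{nH(X\bmod\cN)} .
\]
The vector $X'\bmod\cN^n$ is uniform on a type class of size $2^{nH(X\bmod\cN)+o(n)}$. By Parseval's identity on $(G/\cN)^n$, the sum of $|\phi(\chi)|^2$ over all $\chi$ trivial on $\cN^n$ is
\[
|G/\cN|^n\,2^{-nH(X\bmod\cN)+o(n)} .
\]
Each of the finitely many subgroups $\cN\ne G$ therefore contributes at most $2^{-\delta n+o(n)}$ to $\Ex\Delta(\Lambda)$.

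\end{document}
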